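\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\begin{document}
\title{Shorter Codes for Group Testing with Runlength Constraints, and Asymptotic Optimality for Long Runs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we improve the bounds of Della Fiore, Dalai and Vaccaro on the length of $(k,n,d)$-superimposed codes. These are binary matrices with $n$ columns in which consecutive 1's of a column have at least $d$ 0's between them, and no column is covered by $k-1$ others. We prove that if $d/k^2\to\infty$ and $\ln n/\ln d\to\infty$, then the minimum length is $(1+o(1))(k-1)d\ln n/\ln d$. For $k\sim d^{\alpha}$ with $0<\alpha<1/2$, this multiplies the rate given by their main theorem by $1/(1-\alpha)+o(1)$. For $d\to\infty$ and $k=o(\sqrt d/\ln^{3/2}d)$, we also determine the second-order term of the optimal rate. A different construction applies to every $d$. As $n$ and then $k$ tend to infinity, it lowers the known coefficient of $k^2\ln n$ for every fixed ratio $d/k>0$. When $d\le (k-1)/\ln 2$ the new coefficient is $1/\ln^2 2$, as for random codes with no runlength constraint.
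\end{abstract}

\section{Introduction}
In Group Testing, a population of $n$ items contains a few unknown positives. One may select a pool of items and learn whether it contains a positive, and the aim is to identify the positives with few such tests. The subject started with Dorfman's work on blood screening \cite{Dorf}, and its many applications are described in \cite{DuHwang}.

In Non-Adaptive Group Testing all pools are chosen in advance. They form the rows of a $t\times n$ binary matrix whose columns correspond to the items. If no column is covered by the union of $k-1$ others, then up to $k-1$ positives can be found by discarding every item that appears in a negative test. Such matrices are the superimposed codes of Kautz and Singleton \cite{KS}, also known as cover-free families \cite{EFF}.

For an application to DNA-based data storage, Agarwal {\em et al.} \cite{AMPR} added the requirement that the 1's of each column be separated by at least $d$ 0's. They constructed codes of length $O((d+k)k\log(n/k))$, proved the lower bound
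\begin{equation}\label{eq:oldlower}
t\ge\min\left\{n,\ \Omega\left(\frac{dk\log n}{\log (dk)}\right)\right\},
\end{equation}
and asked whether their lower bounds are tight. Della Fiore, Dalai and Vaccaro \cite{DDV} reduced the coefficients in the upper bound. Their main theorem applies the Lov\'asz Local Lemma to uniformly chosen constrained columns of weight $w$, and a second bound adapts a construction of Cheng {\em et al.} \cite{Cheng}. Later, Dalai {\em et al.} \cite{DDRV} gave a Las Vegas algorithm that builds codes of length $O((d+k)k\log n)$ in expected time $O(tn^2)$. We are not aware of later improvements.

{\bf Our results.} Let $T(k,n,d)$ be the minimum length. We give two new existence theorems for codes of constant weight, and a converse.

The first construction (Theorem~\ref{th:main}) passes an algebraic geometry code through an encoder that writes each symbol at the earliest position allowed by the constraint. Together with the converse, it shows that
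\begin{equation}\label{eq:sharp}
T(k,n,d)=(1+o(1))\,\frac{(k-1)\,d\ln n}{\ln d}
\end{equation}
whenever $d/k^2\to\infty$ and $\ln n/\ln d\to\infty$. In this range of $k$ and $d$, the rate given by the main theorem of \cite{DDV} has $\ln(d/k)$ in place of $\ln d$, even for the best choice of $w$. If $d\to\infty$ and $k=o(\sqrt d/\ln^{3/2}d)$, we further show that $(k-1)d$ times the optimal rate, in nats, lies between $\ln d-\ln\ln d-0.307-o(1)$ and $\ln d-\ln\ln d+o(1)$.

The second construction (Theorem~\ref{th:phase}) gives the columns random phases, so that the runs of 0's of one column carry the 1's of others. For $k\to\infty$, $d\le(k-1)/\ln2$ and $n\ge\max\{k,d\}$, it yields
$$
T(k,n,d)\le(1+o(1))\,\frac{k^2}{\ln^22}\,\ln\frac{2en}{k},
$$
with no term in $d$. It improves the asymptotic coefficients of \cite{DDV} for every fixed ratio $d/k>0$, and a variant with expected running time $O(tn^2)$ does the same for \cite{DDRV}. We do not claim that this second construction is optimal.

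\section{New Upper Bounds}\label{sec:upper}

Throughout, $n\ge k\ge2$ and $d\ge1$ are integers, and we set $r=k-1$. We write $[a,b]$ for the set of integers from $a$ to $b$. For $y>0$, $W(y)$ is the positive solution of $We^W=y$. Recall that $W(y)=\ln y-\ln\ln y+o(1)$ as $y\to\infty$.

\begin{defn}\cite{AMPR,DDV}
A binary vector is \emph{$d$-constrained} if there are at least $d$ 0's between any two of its 1's. A $(k,n,d)$-\emph{superimposed code} of length $t$ is a $t\times n$ binary matrix with $d$-constrained columns, none of which has its support contained in the union of the supports of $k-1$ others. If all columns have weight $w$, it is a $(k,n,d,w)$-\emph{superimposed code}.
\end{defn}

\begin{defn}
The \emph{rates} $\underline R(k,d)$ and $\overline R(k,d)$ are the lower and upper limits of $\ln n/T(k,n,d)$ as $n\to\infty$.
\end{defn}

\subsection{Codes for long runs}

We start from $q$-ary codes whose words agree in few coordinates, as in \cite{KS}. Algebraic geometry codes have been used in this way for the related frameproof codes, see Xing \cite{Xing}. We rely on the following classical fact.

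\begin{lem}\cite{Ogg,TVZ}\label{lem:curve}
Let $p,\ell\ge5$ be distinct primes. The modular curve $X_0(\ell)$ over $\mathbb F_{p^2}$ is smooth, projective and absolutely irreducible. It has genus at most $(\ell+1)/12$ and at least $(p-1)(\ell+1)/12$ rational points.
\end{lem}

The next lemma is the construction of \cite{TVZ} in a form valid for every length. We include the short proof.

\begin{lem}\label{lem:AG}
Let $p\ge5$ be a prime and $q=p^2$. For all integers $0\le\lambda<N$ there is a code $\mathcal C\subseteq\mathbb F_q^N$ with $|\mathcal C|\ge q^{\lambda+1-3N/p}$ in which distinct words agree in at most $\lambda$ coordinates.
\end{lem}
\begin{proof}
If $N\le q$, take a Reed--Solomon code of dimension $\lambda+1$. Otherwise let $y=12(N+1)/(p-1)$, so that $y>p$. Bertrand's postulate gives a prime $\ell$ with $y<\ell\le2y-1$. By Lemma~\ref{lem:curve}, $X_0(\ell)$ has distinct rational points $Q_0,\ldots,Q_N$, and its genus satisfies
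$$
g\le\frac{2(N+1)}{p-1}\le\frac{3N}{p}.
$$
The last inequality is equivalent to $2p\le N(p-3)$, which holds since $N>p^2$. By the Riemann--Roch theorem, the functions with no pole outside $Q_0$ and with pole order at most $\lambda$ at $Q_0$ form a space of dimension at least $\lambda+1-g$. A nonzero function in this space has at most $\lambda<N$ zeros. Evaluation at $Q_1,\ldots,Q_N$ gives the code.
\end{proof}

The usual way to turn a $q$-ary word into a $d$-constrained vector spends $d+q$ rows on each symbol, namely a unit vector followed by $d$ 0's \cite{DDV}. We instead let the symbol prescribe only the position of a 1 modulo $q$, and we take the first admissible position. When $q$ is small compared with $d$, about $d+q/2$ rows per symbol are then enough.

\begin{lem}\label{lem:slide}
Let $q\ge2$, $s\ge q/2$ and $N\ge1$ be integers, and let
\begin{equation}\label{eq:eps}
\varepsilon=\exp\left(-\frac{4(2s-q)(d+1)}{q^2}\right).
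\end{equation}
There is a map $\Phi:[0,q-1]^N\to\{0,1\}^{N(d+1+s)}$ such that:
\begin{enumerate}
\item every $\Phi(u)$ is $d$-constrained;
\item the number of common 1's of $\Phi(u)$ and $\Phi(u')$ is at most the number of indices $i$ with $u_i=u_i'$;
\item for uniformly random $u$, the weight of $\Phi(u)$ is at least $(1-2\varepsilon)N$ with probability at least $1/2$.
\end{enumerate}
\end{lem}
\begin{proof}
Divide the rows into $N$ consecutive blocks of length $L=d+1+s$, and number the positions in each block from $0$ to $L-1$. Put $z_0=0$ and, for $i\in[1,N]$,
\begin{align*}
U_i&=(u_i-z_{i-1})\bmod q\ \in[0,q-1],\\
y_i&=z_{i-1}+U_i,\qquad z_i=\max\{y_i-s,0\}.
\end{align*}
If $y_i<L$, block $i$ of $\Phi(u)$ has a single 1, in position $y_i$. Otherwise the block is empty.

Two 1's in blocks $i$ and $i+1$ are at distance $L+y_{i+1}-y_i$. This is at least $L-s=d+1$, because $y_{i+1}\ge z_i\ge y_i-s$. Two 1's in non-adjacent blocks are at distance more than $L$. This proves 1). A 1 in position $y$ of block $i$ implies $u_i\equiv y\pmod q$, which proves 2).

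Now let $u$ be uniform. Then $U_i$ is uniform on $[0,q-1]$ and independent of $z_{i-1}$. Let $\theta=4(2s-q)/q^2\ge0$. Hoeffding's lemma \cite{Hoeff} states that $\mathbb E\,e^{\theta(U-\mathbb EU)}\le e^{\theta^2q^2/8}$ when $0\le U\le q$. Hence
$$
\mathbb E\,e^{\theta(U_i-s)}\le\exp\left(\theta\Big(\frac q2-s\Big)+\frac{\theta^2q^2}{8}\right)=1.
$$
The $z_i$ are the waiting times of a queue, and we follow Kingman's argument \cite{King} to show that $\Pr(z_i\ge a)\le e^{-\theta a}$ for all real $a$. This is clear if $a\le0$ or $i=0$. Otherwise, by induction on $i$,
\begin{align*}
\Pr(z_i\ge a)&=\Pr(z_{i-1}\ge a-(U_i-s))\\
&\le e^{-\theta a}\,\mathbb E\,e^{\theta(U_i-s)}\le e^{-\theta a}.
\end{align*}
Block $i$ is empty exactly when $z_i\ge d+1$, and this has probability at most $e^{-\theta(d+1)}=\varepsilon$. The expected number of empty blocks is thus at most $\varepsilon N$, and 3) follows from Markov's inequality.
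\end{proof}

We can now prove our main existence result.

\begin{thm}\label{th:main}
Let $p\ge5$ be a prime, $q=p^2$, $s\ge q/2$ an integer, and $\varepsilon$ as in \eqref{eq:eps}. Let $N$ and $w$ be positive integers with $w\le\lceil(1-2\varepsilon)N\rceil$. If
\begin{equation}\label{eq:main}
2n\le q^{\lceil w/(k-1)\rceil-3N/p},
\end{equation}
then there is a $(k,n,d,w)$-superimposed code of length $t=N(d+1+s)$.
\end{thm}
\begin{proof}
Let $\lambda=\lceil w/r\rceil-1$, so that $0\le r\lambda<w\le N$. By \eqref{eq:main}, the code $\mathcal C$ of Lemma~\ref{lem:AG} has at least $2n$ words. We apply $\Phi$ to vectors of $\mathbb F_q^N$ through a fixed bijection between $\mathbb F_q$ and $[0,q-1]$.

As in the Bassalygo--Elias argument \cite{Bass}, we translate $\mathcal C$ by a uniformly random $v\in\mathbb F_q^N$. For each $c\in\mathcal C$ the vector $c+v$ is uniform. Since weights are integers, part 3) of Lemma~\ref{lem:slide} shows that $\Phi(c+v)$ has weight at least $w$ with probability at least $1/2$. Hence, for some $v$, this happens for at least $n$ words $c$. Take $n$ of these words, keep only the first $w$ 1's of each $\Phi(c+v)$, and use the resulting vectors as columns.

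The columns are $d$-constrained by part 1). Translation preserves agreements, so by part 2) two columns share at most $\lambda$ 1's. Therefore any $r$ columns cover at most $r\lambda<w$ of the 1's of another column.
\end{proof}

\begin{cor}\label{cor:explicit}
Let $p,q,s,\varepsilon$ be as in Theorem~\ref{th:main}, and suppose that $\kappa=1-2\varepsilon-3(k-1)/p$ is positive. Then
\begin{equation}\label{eq:explicit}
T(k,n,d)\le(d+1+s)\left\lceil\frac{(k-1)\ln(2n)}{\kappa\ln q}\right\rceil .
\end{equation}
\end{cor}
\begin{proof}
Let $N$ be the ceiling in \eqref{eq:explicit} and let $w=\lceil(1-2\varepsilon)N\rceil$. The exponent in \eqref{eq:main} is at least $\kappa N/r\ge\ln(2n)/\ln q$.
\end{proof}

\begin{cor}\label{cor:first}
If $d/k^2\to\infty$ then, uniformly in $n$,
$$
T(k,n,d)\le(1+o(1))\frac{(k-1)\,d\ln(2n)}{\ln d}+2d .
$$
\end{cor}
\begin{proof}
Let $\xi=\max\{(k^2/d)^{1/3},1/\ln d\}$, which tends to $0$. Let $p$ be the largest prime with $p^2\le\xi d$, and let $s=q=p^2$. By Bertrand's postulate, $\xi d/4\le q\le\xi d$. It follows that $\ln q\sim\ln d$ and $d+1+s\sim d$. Moreover,
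$$
\varepsilon\le e^{-4/\xi},\qquad \frac{3r}{p}\le6\sqrt{\frac{k^2}{\xi d}}\le6\xi .
$$
Thus $\kappa\to1$, and \eqref{eq:explicit} gives the claim.
\end{proof}

\begin{cor}\label{cor:second}
If $d\to\infty$ and $k=o(\sqrt d/\ln^{3/2}d)$, then
\begin{equation}\label{eq:second}
\underline R(k,d)\ge\frac{\ln d-\ln\ln d-1+\ln2-o(1)}{(k-1)d}.
\end{equation}
\end{cor}
\begin{proof}
Let $p$ be the largest prime with $p^2\le2d/\ln d$. By the prime number theorem, $q=p^2\sim2d/\ln d$. Let $\eta=\ln\ln d/\ln d$ and $s=\lceil(1/2+\eta)q\rceil$, so that $s\sim d/\ln d$. Then
$$
\varepsilon\le e^{-8\eta d/q}\le(\ln d)^{-4},\qquad 3r/p=o(1/\ln d),
$$
and hence $\kappa=1-o(1/\ln d)$. Letting $n\to\infty$ in \eqref{eq:explicit}, we get
$$
rd\,\underline R(k,d)\ge\kappa\,\frac{\ln d-\ln\ln d+\ln2+o(1)}{1+(1+o(1))/\ln d},
$$
which gives \eqref{eq:second}.
\end{proof}

For comparison, we recall the main theorem of \cite{DDV}.

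\begin{thm}\cite[Theorem II.7]{DDV}\label{th:old}
Let $F=ek\big[\binom nk-\binom{n-k+1}{k}\big]$. A $(k,n,d,w)$-superimposed code exists with length
$$
t=\left\lceil(w-1)\Big(d+\frac12\Big)+\Big(wr-\frac{w-1}2\Big)F^{1/w}\right\rceil .
$$
\end{thm}

The explicit bound in \cite{DDV} uses $w=k\ln(n/k)$. We compare instead with the best $w$. For fixed $k$ we have $F=\Theta(n^r)$. Writing $x=F^{1/w}$, the largest rate given by Theorem~\ref{th:old} is
\begin{align}
R_0&=\frac1r\max_{x>1}\frac{\ln x}{d+\frac12+(r-\frac12)x}\nonumber\\
&=\frac{1}{r(d+\frac12)}\,W\left(\frac{2d+1}{e(2k-3)}\right).\label{eq:R0}
\end{align}
If $k\sim d^\alpha$ with $0<\alpha<1/2$, then $rdR_0\sim(1-\alpha)\ln d$, whereas Corollary~\ref{cor:first} gives $rd\,\underline R\ge(1-o(1))\ln d$. If $k$ is fixed and $d\to\infty$, then
$$
rdR_0=\ln d-\ln\ln d-1-\ln(k-3/2)+o(1).
$$
In this case \eqref{eq:second} has the same first two terms, and it raises the third by $\ln(2k-3)$, which is positive for $k\ge3$.

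\subsection{Codes for runs of any length}

Corollary~\ref{cor:explicit} needs $q>9r^2$, so it is not suited to $d$ of the order of $k$. For this range we modify the random $q$-ary construction of \cite{Cheng}, which was adapted to the constraint in \cite[Theorem II.13]{DDV}.

\begin{defn}\label{def:phase}
Let $h,q,m,b$ be positive integers with $(h-1)q\ge d$. A \emph{frame} consists of $m$ periods of $hq$ rows each, followed by $d$ further rows. Each period is divided into $h$ windows of $q$ consecutive rows. A \emph{random-phase column} consists of $b$ independent frames. In each frame we draw a uniform \emph{phase} $\phi\in[1,h]$. Then, independently in each period, we put a 1 in a uniformly chosen row of window $\phi$. All other entries are 0.
\end{defn}

Such a column has weight $bm$ and length $b(mhq+d)$. Two 1's in the same frame are at distance at least $hq-(q-1)\ge d+1$, and each frame ends with $d$ 0's. Hence the column is $d$-constrained.

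\begin{thm}\label{th:phase}
Let $h,q,m,b$ be as in Definition~\ref{def:phase}. Let $J$ be a binomial random variable with parameters $k-1$ and $1/h$, and let
$$
P=\mathbb E\left[\big(1-(1-1/q)^J\big)^m\right].
$$
If $2\binom{2n-1}{k-1}P^b\le1$, then there is a $(k,n,d,bm)$-superimposed code of length $t=b(mhq+d)$.
\end{thm}
\begin{proof}
Draw $2n$ independent random-phase columns. Fix one column $\mathbf c$, a set of $r$ other columns, and a frame. Only those of the $r$ columns that have the phase of $\mathbf c$ can meet $\mathbf c$ in this frame, and their number is distributed as $J$. Given $\mathbf c$ and all the phases, the $m$ 1's of $\mathbf c$ in the frame are covered independently, each with probability $1-(1-1/q)^J$. Since frames are independent, the $r$ columns cover $\mathbf c$ with probability $P^b$.

The expected number of columns that are covered by $r$ others is therefore at most $2n\binom{2n-1}{r}P^b\le n$. In some outcome at least $n$ columns are not so covered, and any $n$ of them form the code.
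\end{proof}

The shared phase correlates the 1's in a frame. The next lemma shows that this costs little when $mh$ is small compared with $r$.

\begin{lem}\label{lem:P}
If $q\ge2$ and $mh\le r$, then
$$
P\le\left[\left(1-e^{-r/(h(q-1))}\right)e^{mh/r}\right]^m .
$$
\end{lem}
\begin{proof}
Let $f(y)=1-(1-1/q)^y$, $\mu=r/h$ and $\gamma=f'(\mu)/f(\mu)>0$. Since $f$ is concave, for $y\ge0$ we have
$$
0\le f(y)\le f(\mu)\big(1+\gamma(y-\mu)\big)\le f(\mu)e^{\gamma(y-\mu)}.
$$
Taking $y=0$ shows that $\gamma\le1/\mu$, so $a=m\gamma\le m/\mu\le1$. We have $\mathbb E\,e^{aJ}\le\exp(\mu(e^a-1))$ and $e^a-1-a\le a^2$. Therefore
$$
P\le f(\mu)^m\,\mathbb E\,e^{a(J-\mu)}\le f(\mu)^me^{\mu a^2}\le f(\mu)^me^{m^2/\mu}.
$$
Finally, $1-1/q\ge e^{-1/(q-1)}$ gives $f(\mu)\le1-e^{-\mu/(q-1)}$.
\end{proof}

For $x>0$ let
$$
G(x)=-\ln\left(1-e^{-1/x}\right).
$$
This function is increasing, satisfies $G(x)>\ln x$, and has $G(1/\ln2)=\ln2$.

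\begin{cor}\label{cor:phase}
Let $k\ge9$, $n\ge\max\{k,d\}$ and $x=\max\{d/(k-1),1/\ln2\}$. Then
$$
T(k,n,d)\le\big(1+O(k^{-1/3})\big)\frac{x}{G(x)}(k-1)^2\ln\frac{2en}{k-1},
$$
with an absolute implied constant. If $d\le(k-1)/\ln2$, the coefficient $x/G(x)$ equals $1/\ln^22$.
\end{cor}
\begin{proof}
Choose
\begin{equation}\label{eq:param}
m=h=\lfloor r^{1/3}\rfloor\ge2,\qquad q=\left\lceil\frac{xr}{h-1}\right\rceil+1 .
\end{equation}
Then $(h-1)q\ge xr\ge d$, $h(q-1)\ge xr$ and $mh/r\le1/h$. The length of a frame is
\begin{align}
mhq+d&\le m\Big(\frac{h}{h-1}xr+2h\Big)+xr\nonumber\\
&=(1+O(1/h))\,mxr.\label{eq:frame}
\end{align}
Lemma~\ref{lem:P} gives $-\ln P\ge m(G(x)-1/h)$, and we note that $G(x)-1/h\ge\ln2-1/2>0$. Let $\Lambda=r\ln(2en/r)$, so that $\binom{2n-1}{r}\le e^\Lambda$ and $\Lambda\ge r$. Theorem~\ref{th:phase} applies with
$$
b=\left\lceil\frac{\Lambda+\ln2}{m(G(x)-1/h)}\right\rceil .
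$$
Since $1\le x\le en/r$, we have $G(x)\le\ln(2x)\le\Lambda/r$, and so $\Lambda/(mG(x))\ge r/m\ge h$. It follows that $b\le(1+O(1/h))\Lambda/(mG(x))$. Multiplying by \eqref{eq:frame} completes the proof.
\end{proof}

As in \cite{DDRV}, one gets a fast algorithm, at the price of a larger constant, by controlling only pairs of columns.

\begin{prop}\label{prop:alg}
Fix a real $x>1$. For $k$ large enough and $d\le x(k-1)$, a Las Vegas algorithm constructs in expected time $O(tn^2)$ a $(k,n,d)$-superimposed code of length
$$
t\le(1+o(1))\frac{x}{\ln x-1+1/x}(k-1)^2\ln(2n),
$$
where $o(1)\to0$ as $k\to\infty$, uniformly in $n$ and $d$.
\end{prop}
\begin{proof}
Use the parameters \eqref{eq:param}, so that \eqref{eq:frame} holds. Fix any outcome of Definition~\ref{def:phase}, and let $X$ be the number of 1's that it shares in one frame with a new random-phase column. Then $X=0$ if the phases differ, and otherwise $X$ is binomial with parameters $m$ and $1/q$. Since $m/q\to0$ and $hq\sim xr$,
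\begin{align*}
\mathbb E\,x^X&=1+\frac1h\left[\Big(1+\frac{x-1}{q}\Big)^m-1\right]\\
&=1+(1+o(1))\frac mr\Big(1-\frac1x\Big).
\end{align*}
By Markov's inequality, the two columns share at least $bm/r$ 1's with probability at most $e^{-b\beta}$, where
$$
\beta=\frac mr\ln x-\ln\mathbb E\,x^X\sim\frac mr\Big(\ln x-1+\frac1x\Big).
$$
For large $k$ we have $\beta>0$, and $\beta\to0$. Taking $b=\lceil\ln(2n)/\beta\rceil$ and using \eqref{eq:frame} gives the stated length.

The algorithm draws columns one at a time. It accepts a column if it shares fewer than $bm/r$ 1's with each column already accepted, and it stops when $n$ columns have been accepted. All columns have weight $bm$, so the output is a superimposed code. Each trial takes time $O(tn)$ and succeeds with probability at least $1-ne^{-b\beta}\ge1/2$.
\end{proof}

To compare these bounds with earlier ones, let $n\to\infty$, then let $k\to\infty$ with $d/k\to\delta\in(0,\infty)$, and consider the coefficient of $k^2\ln n$. With their best parameters, Theorem~\ref{th:old} and \cite[Theorem II.13]{DDV} give, respectively,
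$$
\min_{x>1}\frac{x+\delta}{\ln x}\qquad\text{and}\qquad\min_{x>0}\frac{x+\delta}{G(x)}.
$$
With $y=e^{-1/x}$ we have $G(x)/x=\ln y\,\ln(1-y)$, which increases for $y<1/2$ and decreases for $y>1/2$. Hence the coefficient in Corollary~\ref{cor:phase} is
$$
\min_{x\ge\delta}\frac{x}{G(x)}=\min_{x\ge0}\frac{x+\delta}{G(x+\delta)}.
$$
It is strictly smaller than both of the above, since $G(x+\delta)>G(x)>\ln x$. In the same limit, the algorithm of \cite[Theorem 3.6]{DDRV} gives $\min_{x>e}(x+\delta)/(\ln x-1)$. Proposition~\ref{prop:alg}, applied with $x+\delta$ in place of $x$, gives strictly less. Table~\ref{tab} lists some values, with $x=\max\{\delta,5\}$ in its last row.

\begin{table}[t]
\caption{Coefficient of $k^2\ln n$ when $d/k\to\delta$, to two decimals}
\label{tab}
\centering
\begin{tabular}{l|cccc}
\hline
$\delta$ & 1 & 2 & 5 & 10\\
\hline
\cite[Theorem II.7]{DDV} & 3.59 & 4.32 & 6.14 & 8.64\\
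\cite[Theorem II.13]{DDV} & 3.15 & 3.95 & 5.85 & 8.41\\
Corollary~\ref{cor:phase} & 2.08 & 2.14 & 2.93 & 4.25\\
\hline
\cite{DDRV}, time $O(tn^2)$ & 8.33 & 9.19 & 11.44 & 14.63\\
Prop.~\ref{prop:alg}, time $O(tn^2)$ & 6.18 & 6.18 & 6.18 & 7.13\\
\hline
\end{tabular}
\end{table}

\section{Optimality for Long Runs}

The proof of \eqref{eq:oldlower} in \cite{AMPR} uses the runlength constraint only to bound the weight of a column. We get a sharper bound by cutting the rows into intervals, on each of which the full constraint still holds. The cutting argument is the one used for frameproof codes, see Blackburn \cite{Black}.

Let $\rho>1$ be the solution of $\rho^{d}(\rho-1)=1$. The number $C_d=\ln\rho$ is the capacity of the runlength constraint. We need the following standard estimates.

\begin{lem}\label{lem:count}
There are at most $\rho^{j+d}$ $d$-constrained vectors of length $j$. Moreover, $C_d\le W(d)/d$.
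\end{lem}
\begin{proof}
Let $A(j)$ be the number of such vectors, and put $A(j)=1$ for $j\in[-d,0]$. Distinguishing the two values of the last entry gives $A(j)=A(j-1)+A(j-d-1)$ for $j\ge1$. The sequence $\rho^{j+d}$ satisfies the same recurrence and is at least $1$ on $[-d,0]$. This proves the first claim. For the second, $C_d\le\rho-1=e^{-dC_d}$, so that $dC_de^{dC_d}\le d$.
\end{proof}

\begin{thm}\label{th:lower}
For all $n\ge k\ge2$ and $d\ge1$,
$$
T(k,n,d)\ge(k-1)\left(\frac{1}{C_d}\ln\frac{n}{k-1}-d-1\right).
$$
In particular, $\overline R(k,d)\le C_d/(k-1)$.
\end{thm}
\begin{proof}
Take a code of length $t$ and divide its rows into $r$ intervals of length at most $\lceil t/r\rceil$. We claim that every column $\mathbf c$ has an interval on which its restriction differs from those of all other columns. If not, choose for each interval another column that equals $\mathbf c$ there. These columns cover $\mathbf c$, and there are at most $r$ of them. As $n\ge k$, they can be completed to exactly $r$ columns other than $\mathbf c$, a contradiction.

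Each column is thus identified by an interval and a $d$-constrained vector on it. Lemma~\ref{lem:count} gives $n\le r\rho^{t/r+1+d}$, and the bound follows by taking logarithms.
\end{proof}

Combining this with Section~\ref{sec:upper}, we obtain the results announced in the introduction.

\begin{thm}\label{th:sharp}
Let $k\ge2$, possibly depending on $d$.
\begin{enumerate}
\item If $d/k^2\to\infty$ and $\ln n/\ln d\to\infty$, then
$$
T(k,n,d)=(1+o(1))\frac{(k-1)\,d\ln n}{\ln d}.
$$
\item If $d\to\infty$ and $k=o(\sqrt d/\ln^{3/2}d)$, then both $R=\underline R(k,d)$ and $R=\overline R(k,d)$ satisfy
$$
\ln2-1-o(1)\le(k-1)dR-\ln\frac{d}{\ln d}\le o(1).
$$
\end{enumerate}
\end{thm}
\begin{proof}
In part 1), the upper bound is Corollary~\ref{cor:first}, whose term $2d$ is negligible. For $d\ge3$ we have $W(d)\le\ln d$, so Theorem~\ref{th:lower} and Lemma~\ref{lem:count} give
$$
T(k,n,d)\ge\frac{rd}{\ln d}\,(\ln n-\ln r-2\ln d).
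$$
Since $\ln r\le\ln d=o(\ln n)$, the lower bound follows. In part 2), the left inequality is Corollary~\ref{cor:second}. The right one follows from $rd\,\overline R\le dC_d\le W(d)$.
\end{proof}

\begin{rem}
Two gaps remain. The bounds in part 2) differ by $1-\ln2<0.307$, and we do not know whether \eqref{eq:sharp} holds when $d$ lies between $k$ and $k^2$. If $k$, $d/k$ and $\ln n/\ln d$ all tend to infinity, then Corollary~\ref{cor:phase} is within a factor $(1+o(1))\ln d/\ln(d/k)$ of Theorem~\ref{th:lower}. Hence the rate has order $\ln d/(kd)$ when $k\to\infty$ and $d\ge k^{c}$ for a fixed $c>1$. This order of magnitude can also be deduced from \eqref{eq:oldlower} and \eqref{eq:R0}.
\end{rem}

\end{document}
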